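\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}

\title{On gradient flows initialized near degenerate critical points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be a critical point of a smooth function $F$ on a closed manifold. Belabbas showed that if $F$ is Morse, $p$ is a maximum and the metric is generic, then a gradient trajectory started at random near $p$ leaves, with high probability, along one of two flow lines. We ask whether a generic metric always reduces the exits to a finite number. We show that it does at every maximum at which $F$ is not flat, and at every saddle whose leading form satisfies an explicit condition. At other saddles it need not. In each dimension $n\geq 6$ we construct a polynomial with a critical point at which, for every metric close to the Euclidean one at that point, every limiting exit distribution has uncountable support. This persists under all perturbations of the polynomial of sufficiently high order. We conclude by solving the realization problem for max-min graphs: on a closed connected manifold of dimension at least two, an abstract max-min graph is realizable if and only if it embeds in the manifold.
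\end{abstract}

\section{Introduction}

The minimum to which a gradient flow converges depends on its initial state, but a small random initialization near a critical point can remove most of this dependence. Belabbas~\cite{Bel} proved that near a maximum of a Morse function, and for a generic metric, nearly all trajectories follow one of two \emph{principal flow lines}, and hence reach one of two minima. The same mechanism appears in spinodal decomposition~\cite{Grant} and in matrix factorization~\cite{LLL}. In deep models, however, the flow is initialized near a degenerate critical point. The escape from such points has been described for linear networks~\cite{Jacot} and, under a nondegeneracy condition, for homogeneous networks~\cite{KH}. For general analytic functions, much is known about a \emph{single} trajectory that tends to a critical point: it has a limiting direction~\cite{KMP} and does not oscillate~\cite{Ding}; see also~\cite{BBMS} for alignment with valleys. These results do not say which trajectories a random initialization selects.

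In the Morse case, a continuum of exits requires a tie between two eigenvalues, and a perturbation of the metric breaks the tie. It is thus natural to expect that, for an analytic function, a generic metric leaves only finitely many exits at any critical point. In this paper we show that this is true at all maxima, however degenerate, and false at saddles in general. The counterexample is a polynomial whose gradient flow measures the metric and then uses the measurement to restore a tie. In the last section we answer the question on max-min graphs raised in~\cite{Bel}.

\subsection{Statement of the main results}

Let $M$ be a smooth closed $n$-manifold, $F\in C^\infty(M)$, and $p$ a critical point of $F$. We denote by $\cM$ the space of smooth metrics on $M$ with the $C^\infty$ topology. For $g\in\cM$, the gradient flow is the flow of $-\nabla^gF$, and $\omega(x)$ is the limit of the trajectory of $x$ when it exists. Fix a smooth positive density and a Riemannian distance on $M$, and let $X_\delta$ be a random point of the ball $B_\delta(p)$, drawn from the normalized density.

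For $\eta>0$, the {\bf exit distribution} $\nu_\delta^\eta$ is the distribution of the point at which the trajectory of $X_\delta$ meets the level $\{F=F(p)-\eta\}$. Its total mass is the probability that this level is reached. Distinct points of the level lie on distinct flow lines.

\begin{definition}
The pair $(F,g)$ has {\bf finite selection} at $p$ if, for all small $\eta>0$, the measures $\nu_\delta^\eta$ converge weakly as $\delta\to0$ to a measure with finite support.
\end{definition}

We attach to $p$ a homogeneous polynomial $P$ of degree $k$ on a subspace $E\subseteq T_pM$, called the {\bf leading form}. If the Hessian of $F$ at $p$ has a negative eigenvalue, we call $p$ a {\bf strict saddle} (this includes some maxima). Then $E=T_pM$ and $-P$ is the quadratic Taylor term of $F$. Otherwise $E$ is the kernel of the Hessian, and the splitting lemma gives coordinates $(x,y)$, with $x\in E$, in which
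\begin{equation}\label{eq:split}
F=F(p)+|y|^2-\varphi(x).
\end{equation}
If $\varphi$ has a nonzero Taylor series, $P$ is its term of lowest degree, and $k\geq3$.

We call $p$ {\bf admissible} if $P$ is defined and either $P\geq0$, or the Hessian of $P$ has a positive eigenvalue at each nonzero critical point of $P$. Every local maximum at which $F-F(p)$ is not flat is admissible. So is every strict saddle, and every critical point whose leading form is nonsingular away from the origin.

\begin{theorem}\label{th:finite}
Let $p$ be an admissible critical point of $F\in C^\infty(M)$.
\begin{enumerate}
\item[(a)] There is an open dense set $\cO$ of inner products on $E$, of full measure, such that $(F,g)$ has finite selection at $p$ whenever $g_p|_E\in\cO$. The number $N$ of selected flow lines is $2$ if $k=2$, and at most $(k-1)^{\dim E}-1$ if $k\geq3$.
\item[(b)] Assume also that $F$ is real analytic or Morse--Bott. For $g$ in an open dense subset of $\cM$, the law of $\omega(X_\delta)$ converges as $\delta\to0$ to a measure carried by $p$ and the endpoints $m_1,\dots,m_N$ of these flow lines. No $m_j$ is a strict saddle or a local maximum. If $p$ is a local maximum, it carries no mass.
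\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:infinite}
For every $n\geq6$ there are a polynomial $F_0$ on $\R^n$ with a critical point at the origin, an integer $l$, and a neighborhood $\cN$ of the Euclidean inner product with the following property. Suppose that, in some chart centered at $p$, the function $F$ has the same $l$-jet as $F_0$ and $g_p\in\cN$. Then, for all small $\eta>0$, every weak limit point of $\nu^\eta_\delta$ as $\delta\to0$ has uncountable support.
\end{theorem}

Some comments are in order. If every critical point of $F$ is a local extremum or a strict saddle, the points $m_j$ in Theorem~\ref{th:finite} are local minima. For Morse functions we recover the theorem of~\cite{Bel} on generic metrics. In general an $m_j$ may be a degenerate saddle, since these can attract open sets. The number two does not survive degeneracy: for $F=|x|^6-\sum x_i^4$ and metrics near the Euclidean one, the maximum at the origin selects $2n$ minima.

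In Theorem~\ref{th:infinite}, only the value of the metric at $p$ is restricted. Finite selection is therefore restored neither by a small change of the metric nor by any change in the terms of $F$ of order greater than $l$.

\subsection{Overview of the proof}

For Theorem~\ref{th:finite} we pass to polar coordinates, as in the work of Thom, Martinet and Kuiper on the gradient conjecture (see~\cite[\S2]{KMP}). We attach a principal flow line to each direction in which typical trajectories escape (Proposition~\ref{prop:principal}). For a generic metric there are finitely many such directions.

To explain Theorem~\ref{th:infinite}, consider the ascent flow of $|w|^2$ on $\R^2$ for a constant metric. It is linear, with eigenvalues proportional to $1$ and $\lambda>1$. In an eigenbasis, its flow lines in each quadrant are labeled by
\begin{equation}\label{eq:I}
I(w)=|w_2|/|w_1|^\lambda .
\end{equation}
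A random point of size $\delta$ has $I$ of order $\delta^{1-\lambda}$, so it leaves along the strong axis. To have $I$ of order one at a small distance $r$, we must place the point at a distance of order $r^\lambda$ from the weak axis. Both this axis and $\lambda$ depend on the metric, whereas $F$ may not.

The axis is found with Thales' theorem. For every metric, the two axes are orthogonal in the Euclidean sense. Hence the strong axis through a point $c$ meets the weak axis through $0$ on the circle with diameter $[0,c]$, which does not depend on the metric. A trajectory that ascends $|w-c|^2$ from near $c$ until it meets this circle arrives close to the weak axis of $|w|^2$. We perform this maneuver twice. The first time, the distance at which the trajectory leaves the weak axis is stored in another coordinate, which thereby records $\lambda$. The second time, the stored value sets the scales so that $I$ is of order one. Proposition~\ref{prop:program} shows that such a sequence of instructions is carried out by the gradient flow of a single polynomial with one more variable.

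\subsection{Terminology and conventions}

We write $|\cdot|$ and $v\cdot w$ for the Euclidean norm and product, and identify differentials with column vectors. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. All asymptotic statements in $x\in\R^m$ refer to a punctured neighborhood of the origin.

\section{Preliminaries}

In a chart centered at $p$, the law of $X_\delta/\delta$ converges in total variation to the uniform law on an ellipsoid. To prove that a function of $X_\delta$ converges in law, it is thus enough to prove that its value at $\delta v$ converges for almost every $v$.

We use three standard facts. The first follows from the \L ojasiewicz gradient inequality~\cite{Loj}, which holds for analytic and for Morse--Bott functions, and for any smooth metric.

\begin{lemma}\label{lem:loj}
If $F$ is real analytic or Morse--Bott, it has finitely many critical values and $\omega$ is defined everywhere. If $x_j\to x$ and $F(\omega(x_j))=F(\omega(x))$ for all $j$, then $\omega(x_j)\to\omega(x)$.
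\end{lemma}

For the last assertion, put $z=\omega(x)$. The inequality bounds the length of an arc of trajectory near $z$, along which $F\geq F(z)$, by a constant times a positive power of the initial value of $F-F(z)$. The trajectory of $x_j$ comes close to $z$, and therefore stays close to it.

The second fact follows from the center-stable manifold theorem~\cite{Shub} and a countable covering.

\begin{lemma}\label{lem:strict}
The set of points whose trajectories converge to strict saddles has measure zero.
\end{lemma}

The third is the reduction to a center manifold~\cite{Carr,CLL}.

\begin{lemma}\label{lem:center}
Suppose that $F$ has the form~\eqref{eq:split} near $p$. For each finite $s\geq2$ there are a locally invariant $C^s$ manifold $W$, tangent to $E$ at $p$, and a $C^s$ retraction $\pi$ of a neighborhood of $p$ onto $W$ that commutes with the flow. While they remain in this neighborhood, the trajectories of $z$ and $\pi(z)$ are at distance $O(e^{-ct}|z|)$, with $c>0$. The neighborhood and the bounds can be taken uniform for metrics near $g$.
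\end{lemma}

Since $\nabla^gF$ is tangent to $W$, it restricts to the gradient of $F|_W$ for the induced metric. It is $O(|x|^{k-1})$ on $\{y=0\}$, so the approximation theorem for center manifolds~\cite{Carr} gives $y=O(|x|^{k-1})$ on $W$. As $2k-2\geq k+1$, we have
\begin{equation}\label{eq:reduced}
F|_W=F(p)-P(x)+O(|x|^{k+1}).
\end{equation}
We take $s\geq k+4$. When $E=T_pM$, we let $W$ be a neighborhood of $p$ and $\pi$ the identity, and~\eqref{eq:reduced} holds as well.

\begin{lemma}\label{lem:generic}
There is an open dense set $\cO$ of inner products $Q$ on $E$, of full measure, for which the critical points of $P$ on the unit sphere of $Q$ at which $P\neq0$ are nondegenerate and finite in number. This number is locally constant on $\cO$.
\end{lemma}

\begin{proof}
These points correspond radially to the critical points of $x\mapsto Q(x,x)$ on the smooth hypersurface $\{|P|=1\}$. Indeed, both sets describe the critical rays of $|P(x)|/Q(x,x)^{k/2}$, and the two notions of nondegeneracy agree. At each $x\neq0$, the differentials of quadratic forms span $E^*$. By parametric transversality, $Q$ is a Morse function on the hypersurface for almost all $Q$. Its critical set is then discrete and semialgebraic, hence finite. The exceptional set and the number of critical points are semialgebraic in $Q$, so it suffices to remove a closed semialgebraic set of positive codimension.
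\end{proof}

\section{Proof of the main results}

\subsection{Principal flow lines at a degenerate critical point}

Choose coordinates $x$ on $W$ in which $g_p|_E$ is Euclidean, and write $x=r\theta$ with $|\theta|=1$. Let $\nabla_SP$ be the gradient of $P$ on the unit sphere. By~\eqref{eq:reduced}, after division by $r^{k-2}$ the gradient flow on $W$ becomes
\begin{equation}\label{eq:polar}
\dot r=r\,(kP(\theta)+O(r)),\qquad \dot\theta=\nabla_SP(\theta)+O(r).
\end{equation}
This vector field is $C^1$ up to $r=0$.

For $v\in T_pM$ with $d\pi_p(v)\neq0$, let $\theta_*(v)$ be the limit of the solution of $\dot\theta=\nabla_SP$ that starts in the direction of $d\pi_p(v)$. It exists by Lemma~\ref{lem:loj}. By Lemma~\ref{lem:strict}, the spherical Hessian of $P$ at $\theta_*(v)$ is negative semidefinite for almost every $v$. The next result requires no genericity.

\begin{proposition}\label{prop:principal}
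Let $\theta_*$ be a critical point of $P$ on the sphere, with $P(\theta_*)>0$ and negative semidefinite spherical Hessian. Exactly one flow line in $W$ has the form $x=r\theta_*+O(r^2)$ as $r\to0$. If $\theta_*(v)=\theta_*$ and $\eta$ is small, the point at which the trajectory of $\delta v$ meets $\{F=F(p)-\eta\}$ converges, as $\delta\to0$, to the point at which this flow line meets it.
\end{proposition}

We call this flow line the {\bf principal flow line} of $\theta_*$.

\begin{proof}
Near $(0,\theta_*)$ we may use $\log r$ as time, which gives an equation $r\,d\theta/dr=Y(r,\theta)$ with $Y$ of class $C^1$ and $Y(0,\cdot)=\nabla_SP/(kP)$. In a chart of the sphere that is orthonormal at $\theta_*$, the matrix $\partial_\theta Y(0,\theta_*)$ is symmetric and negative semidefinite. Hence, for $r,r'\leq r_0$ and $\theta,\theta'$ in a small ball $U$ about $\theta_*$,
\begin{equation}\label{eq:onesided}
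\big(Y(r,\theta)-Y(r',\theta')\big)\cdot(\theta-\theta')\leq\tfrac12|\theta-\theta'|^2+C|r-r'|\,|\theta-\theta'|.
\end{equation}
If two solutions satisfy $\theta=\theta_*+O(r)$, their distance at $r$ is thus at most $(r/r')^{1/2}O(r')$ for every $r'<r$. Letting $r'\to0$ proves uniqueness.

Now $\pi(\delta v)=\delta\,d\pi_p(v)+O(\delta^2)$. Compare the solution of~\eqref{eq:polar} issued from this point with the solution $\theta^0$ on $\{r=0\}$ that defines $\theta_*(v)$. After a fixed time, $\theta^0$ remains in the ball $U$ shrunk by one half. At that time $r\asymp\delta$ and $|\theta-\theta^0|=O(\delta)$. From then on we let $\theta^0$ evolve by $Y(0,\cdot)$, and~\eqref{eq:onesided} gives
\[
|\theta-\theta^0|\leq O\big((\delta r)^{1/2}\big)+2Cr .
\]
If $r_0$ is small, $\theta$ therefore stays in $U$ until $r=r_0$. For fixed $r$ the elapsed time tends to infinity as $\delta\to0$, so $\theta^0\to\theta_*$. Every limit of the solutions $\theta(r)$ is thus a solution with $|\theta-\theta_*|\leq2Cr$. This proves existence (take $v=\theta_*$) and, by uniqueness, convergence. By Lemma~\ref{lem:center}, the trajectory of $\delta v$ has the same limit. Finally, a nonconstant flow line crosses the levels of $F$ transversally.
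\end{proof}

\begin{remark}
If $P$ is harmonic for $g_p|_E$, the Proposition applies to almost every $v$. Indeed, along the trajectories of $\dot x=\nabla P$ whose limiting direction has $P\leq0$, we have $\frac{d}{dt}|x|^2=2kP\leq0$. Those that start in the unit ball fill a compact forward invariant set of a volume preserving flow. By Poincar\'e recurrence, almost every point of this set is critical for $P$, so the set is null. This covers the Euclidean metric whenever $P$ is multilinear in blocks of variables, such as the layers of a network.
\end{remark}

\subsection{Proof of Theorem~\ref{th:finite}}

Let $g_p|_E$ belong to the set $\cO$ of Lemma~\ref{lem:generic}. We claim that $P(\theta_*(v))\neq0$ for almost every $v$. If $P\geq0$, this holds because $P$ is positive almost everywhere and increases along the spherical flow. In the other admissible case, a critical point on the sphere with $P=0$ is a critical point of $P$ on $E$. The Hessian of $P$ there annihilates the radial direction, so the spherical Hessian has a positive eigenvalue. The claim then follows from Lemma~\ref{lem:strict}.

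For almost every $v$, the direction $\theta_*(v)$ is consequently one of finitely many nondegenerate local maxima of $P$ on the sphere. If $P(\theta_*)<0$, then $(0,\theta_*)$ is a sink of~\eqref{eq:polar}, and for small $\delta$ the trajectory of $\delta v$ converges to $p$. This does not occur when $p$ is a maximum. If $P(\theta_*)>0$, Proposition~\ref{prop:principal} applies. This proves finite selection. Each principal flow line has positive weight, because the basin of $\theta_*$ is open.

If $k=2$, the maxima in question are the two unit eigenvectors of the top eigenvalue of $P$. If $k\geq3$, each of them has a positive multiple that is a nondegenerate solution of $\nabla P(x)=x$. The origin is another such solution, and B\'ezout's theorem gives the bound in (a).

We turn to (b). Near a given metric, Lemma~\ref{lem:generic} lets us label the principal flow lines. Let $z_j(g)$ be their points on a fixed level $\Sigma=\{F=F(p)-\eta\}$. These points are continuous in $g$. Indeed, at a nondegenerate maximum~\eqref{eq:onesided} holds with a negative constant in place of $\frac12$. For a fixed $v\in E$ close to $\theta_*$, the convergence in Proposition~\ref{prop:principal} is then locally uniform in $g$.

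The function $L_j(g)=F(\omega_g(z_j(g)))$ is the infimum of $F$ along a trajectory, so it is upper semicontinuous. It takes finitely many values. In any open set of metrics, the subset on which $L_j$ is smallest is therefore open and nonempty. Hence all the $L_j$ are locally constant on an open dense subset of $\cM$. Let $g$ belong to this subset.

Let $z'$ be the point of the $j$th principal flow line on a level $\Sigma'$ slightly below $\Sigma$. As in~\cite{Bel}, we deflect the flow line inside a flow box between the two levels. Given $z''\in\Sigma'$ near $z'$, choose a small vector field $V$, supported in the box and tangent to the levels of $F$, such that $-\nabla^gF+V$ carries $z_j(g)$ to $z''$. This field is $-\nabla^{h}F$ for the metric
\[
h^{-1}=g^{-1}-\frac{V\otimes\nabla^gF+\nabla^gF\otimes V}{g(\nabla^gF,\nabla^gF)} .
\]
Since $h=g$ above $\Sigma$ and below $\Sigma'$, we get $F(\omega_g(z''))=L_j(h)=L_j(g)$. By Lemma~\ref{lem:loj}, $\omega_g$ is continuous at $z'$. Together with (a), this gives the convergence of $\omega(X_\delta)$, with $m_j=\omega_g(z')$.

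If $m_j$ were a strict saddle, so would be all nearby critical points. A neighborhood of $z'$ would then converge to strict saddles, contrary to Lemma~\ref{lem:strict}. Lastly, $m_j$ is not a local maximum, since $F$ decreases strictly along a trajectory that converges to it. \qed

\subsection{Polynomials that carry out a sequence of gradient flows}

Call a rational function on $\R^m$ {\bf regular} if it can be written with a denominator that is positive off the origin. By the \L ojasiewicz inequality, such a function and each of its derivatives are bounded near the origin by a negative power of $|x|$. So is its reciprocal, if the function is positive off the origin.

\begin{definition}
A {\bf program} consists of regular functions $H_1,\dots,H_q$, positive off the origin, and regular functions $h_1,\dots,h_q$. We require that $H_q$ be a polynomial vanishing at the origin and that $h_q=-1$.
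\end{definition}

The $i$th instruction is to ascend $H_i$ until $h_i$ reaches zero.

\begin{proposition}\label{prop:program}
For every program there are a polynomial $f(x,u)$ on $\R^m\times\R$, with $f(0)=0$ and $df(0)=0$, an integer $l$, and an open dense set of unit vectors $x^*\in\R^m$, with the following property. Let $\tilde f$ be smooth with the same $l$-jet as $f$, let $g$ be any smooth metric near the origin, and let $S$ be the inverse of the matrix of $g_0|_{\R^m}$. For each such $x^*$ and each $\kappa>0$ there is a nonempty open cone $\cC\subset\R^{m+1}$ such that each trajectory of $\nabla^g\tilde f$ starting at a small $(x_0,u_0)\in\cC$ determines, while it stays in a fixed neighborhood of the origin, consecutive arcs in $\R^m$ satisfying:
\begin{enumerate}
\item[(i)] The first arc starts within $\kappa|x_0|$ of $|x_0|x^*$. If an arc ends at $x$, the next one starts within $|x|^{100}$ of $x$.
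\item[(ii)] The velocity of the $i$th arc is
\[
\beta\,\big((S+O(|x|))\,d\log H_i+e_i\big),
\]
where $e_i=O(1/|x|)$ for $i<q$ and $e_q=O(1)$. The factor $\beta$ is positive, and is bounded below when $x$ is bounded away from the origin.
\item[(iii)] If $h_i<0$ at the start of the $i$th arc, then $h_i<|x|^{100}$ along it, and the arc does not end before $h_i$ has exceeded $-|x|^{100}$.
\item[(iv)] The last arc is the image of the trajectory under a fixed continuous map that moves points by at most $|x|^{100}$. Along it, $\tilde f$ is comparable to a positive power of $H_q$.
\end{enumerate}
The neighborhood and the implied constants do not depend on $x^*$ or $\kappa$.
\end{proposition}

The variable $u$ acts as a counter. As a function of $u$, the polynomial $f$ is a staircase whose $i$th step has a height determined by $H_i$. A small barrier holds $u$ on this step, and it disappears when $h_i$ changes sign. We keep the steps apart by letting different monomials dominate on different scales, as in Viro's patchworking~\cite{Viro}.

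\begin{proof}
\emph{Construction.} Let $D$ be the product of the denominators of all the $H_i$ and $h_i$. Fix an integer $C\geq2$ such that $1/D$, the $dh_i$, and the first two derivatives of $\log D$ and $\log H_i$ are $O(|x|^{-C})$. Put $\varepsilon=|x|^{2C}D$ and $R=5C+200$. Each $\varepsilon h_i$ is a polynomial, it is $O(|x|^C)$ together with its differential, and $1/\varepsilon=O(|x|^{-3C})$.

For positive integers $K_i$ to be chosen, set
\[
G_i=|x|^{2K_i}H_i\quad(i<q),\qquad G_q=H_q^{K_q},\qquad A_i=DG_iG_{i+1}\cdots G_q,\qquad A_{q+1}=D.
\]
The $A_i$ are polynomials, positive off the origin. With $Z_i=A_i^{2i-1}u^{i-1}$, define $f$ by $f(x,0)=0$ and
\begin{equation}\label{eq:f}
\partial_uf=\sum_{i=1}^{q+1}Z_i^2-2\sum_{i=1}^{q}(1-\varepsilon h_i)Z_iZ_{i+1}.
\end{equation}
Since $A_1(0)=0$, the origin is a critical point. Put $u_i=G_i^{2i-1}/A_{i+1}^2$, $c_i=u/u_i$ and $\Gamma_i=G_i^{4i^2-1}$. A direct computation gives
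\begin{equation}\label{eq:ids}
\frac{Z_{i+1}}{Z_i}=c_i,\qquad uZ_i^2=c_i^{2i-1}\Gamma_i,\qquad \frac{u_i}{u_{i+1}}=\frac{G_i^{2i-1}}{G_{i+1}^{2i+3}} .
\end{equation}
Choose $K_q,K_{q-1},\dots,K_1$, in this order, so large that $u_q\leq|x|^R$ and $u_i/u_{i+1}\leq|x|^R$ near the origin. The first two derivatives of $\log A_i$, $\log G_i$ and $\log u_i$ remain $O(|x|^{-C})$, since the $K_i$ affect only the implied constants. We first take $\tilde f=f$.

\emph{Motion of the counter.} Wherever $|\partial_xf|$ is less than a small constant times $|\partial_uf|$, the velocity $\dot u$ has the sign of $\partial_uf$ and $\dot x=O(|\dot u|)$. We then say that the trajectory \emph{rises} or \emph{falls}. If $0<u\leq2u_q$, each $c_i$ then moves in the same direction as $u$, because $u\,d\log u_i=o(1)$.

Consider the slab $\Omega_i=\{1/4\leq c_i\leq2\}$. By~\eqref{eq:ids}, all the $Z_j$ other than $Z_i$ and $Z_{i+1}$ are $O(|x|^R)Z_i$ there. Also, $f$ is a sum of constant multiples of $u$ times the terms of~\eqref{eq:f}. Hence on $\Omega_i$
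\begin{equation}\label{eq:slab}
\partial_uf=Z_i^2\big((1-c_i)^2+2\varepsilon h_ic_i+O(|x|^R)\big),\qquad \partial_xf=O(|x|^{R-C})Z_i^2 .
\end{equation}
In the closed region between $\Omega_{i-1}$ and $\Omega_i$, the largest of the $Z_j$ is $Z_i$, and one of $c_i$ and $1/c_{i-1}$ is at most $|x|^{R/2}$. There $\partial_uf\geq Z_i^2/5$, and $\partial_xf$ obeys the bound in~\eqref{eq:slab}. The same holds with $i=1$ for $0\leq u\leq u_1/4$. The trajectory thus rises through these regions, and $x$ moves by $O(|x|^R)$ meanwhile. In particular, it enters $\Omega_i$ at $c_i=1/4$ and can leave only at $c_i=2$.

If $h_i\leq-|x|^{101}$, then by~\eqref{eq:slab} and the choice of $R$ the trajectory falls at $c_i=1$, so it cannot pass this value. If $h_i\geq|x|^{101}$, it rises throughout $\Omega_i$. Once $h_i$ reaches $2|x|^{101}$, it therefore leaves $\Omega_i$ after $x$ has moved by $O(|x|^R)$, and $h_i$ by $O(|x|^{R-C})$.

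\emph{Motion inside a slab.} On $\Omega_i$, write
\[
df=\partial_uf\,(du-u\,d\log u_i)+\alpha,
\]
where $\alpha$ is the differential of $f$ in $x$ at fixed $c_i$. By~\eqref{eq:ids}, the terms $Z_i^2-2Z_iZ_{i+1}+Z_{i+1}^2$ contribute $\Gamma_i\phi_i(c_i)$ to $f$, where
\[
\phi_i(c)=\int_0^cs^{2i-2}(1-s)^2\,ds
\]
is bounded below by a positive constant on $\Omega_i$. The other terms contribute $o(\Gamma_i)$ to $f$ and $O(\Gamma_i)$ to $\alpha$. Thus
\begin{equation}\label{eq:alpha}
f\asymp\Gamma_i,\qquad \alpha=(4i^2-1)\,\Gamma_i\,\phi_i(c_i)\,\big(d\log G_i+O(1)\big).
\end{equation}

Let $\pi_i$ be the projection of $\Omega_i$ to $\{u=0\}$ along the integral curves of $V_i=g^{-1}(du-u\,d\log u_i)$. These curves solve $dx/du=\chi(x,u)$, where $\chi=\chi_0+O(|x|)$, $\partial_x\chi=O(1)$, and $(\chi_0,1)$ is the $g_0$-normal direction to $\R^m$. They have length $O(|x|^R)$. Hence $\pi_i$ moves points by $O(|x|^R)$, and $d\pi_i=\Pi+O(|x|)$, where $\Pi$ is the $g_0$-orthogonal projection onto $\R^m$.

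We define the $i$th arc as the image under $\pi_i$ of the part of the trajectory in $\Omega_i$. Since $d\pi_i(V_i)=0$, its velocity is
\[
d\pi_i(g^{-1}\alpha)=(S+O(|x|))\,\alpha .
\]
With~\eqref{eq:alpha} and the definition of $G_i$, this proves (ii) and (iv). The motion of the counter gives (iii) and the second part of (i).

\emph{Reaching the first slab.} Let $x^*$ be a unit vector at which the lowest homogeneous part of each $A_i$ is nonzero. On a conic neighborhood of $x^*$ we have $d\log A_i=O(1/|x|)$. For $u\leq0$, every term of~\eqref{eq:f} is nonnegative. Therefore $\partial_uf\geq A_1^2$ and $\partial_xf=O(|u|/|x|)\,\partial_uf$ there. Let
\[
\cC=\big\{(x,u):\ \big|x/|x|-x^*\big|<\kappa',\ -\kappa'|x|<u<0\big\}.
\]
For small $\kappa'$, a trajectory starting in $\cC$ rises to $\Omega_1$ while $x$ moves by $O(\kappa'|x_0|)$. This gives the first part of (i).

Finally, $u=O(|x|)$ in all the regions considered, and the lower bounds we used on $|\partial_uf|$ and on $\Gamma_i$ exceed a fixed power of $|x|$. For large $l$, the error $d(\tilde f-f)=O(|x|^l)$ thus affects none of the conclusions.
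\end{proof}

\subsection{Proof of Theorem~\ref{th:infinite}}

Let $m=n-1\geq5$ and write $x=(w,y,a,b,x')$, with $w\in\R^2$, $y,a,b\in\R$ and $x'\in\R^{m-5}$. Put
\[
\one=(1,1),\qquad \tau=|x|^{100},\qquad \rho=\Big(\frac{a^3y}{y^2+|w|^2+\tau}\Big)^3 .
\]
We use the following program.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
i&H_i&h_i\\ \hline
1&\big(|w-(a^3-a^4)\one|^2+y^2+\tau\big)^{-1}&a^{10}-|w-(a^3-a^4)\one|^2-y^2\\
2&|w-a^3\one|^2+\tau&w\cdot(w-a^3\one)\\
3&|w|^2+\tau&-w\cdot\one\\
4&(y+a^2)^2+\tau&y^2-|w|^2\\
5&\big(|w-(1-b^3)\rho\one|^2+\tau\big)^{-1}&a^{16}-|w-(1-b^3)\rho\one|^2\\
6&|w-\rho\one|^2+\tau&w\cdot(w-\rho\one)\\
7&|w|^2+\tau&-1
\end{array}
\]
Let $f$ and $l$ be given by Proposition~\ref{prop:program}, and let $F_0=-f$. We prove the conclusion of the Theorem for all metrics for which $S$ is close to $\diag(1,1.01,1,\dots,1)$. Rescaling the second coordinate turns this condition into a neighborhood of the Euclidean inner product.

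For such $S$, the block $S_{ww}$ has eigenvalues in a ratio $\lambda\in(1,1.02)$, and a Euclidean orthonormal eigenbasis close to the standard one. From now on, \emph{subscripts on vectors of $\R^2$ refer to this eigenbasis}. The components $p_1,p_2$ of $\one$ are close to $1$. We may assume that $B=S_{yw}S_{ww}^{-1}$ and $S_{wy}/S_{yy}$ have norm less than $1/10$.

Fix $t\in[1,2]$ and a small $\kappa>0$. By (i), we can choose the cone $\cC$ so that, with $\delta=|x_0|$, the first arc starts at a point where
\[
a,b\asymp\delta,\qquad |b/a-t|<\kappa,\qquad |(w,y,x')|<\kappa\delta,
\]
and $|w|/\delta$ is bounded below. We write $A\approx A'$ if, as $\delta\to0$, the ratio $A/A'$ tends uniformly on $\cC$ to a positive constant that \emph{depends only on $S$}.

In each of the first six stages, the computation below will show that $h_i$ starts below $-\delta^{20}$ and stays negative until it crosses zero transversally, at a rate of at least $\delta^{20}$ per unit length. By (ii) and (iii), the arc then ends at a point where $h_i=O(\delta^{100})$. This error, the jumps in (i) and the terms $\tau$ are negligible, since all the lengths that matter exceed $\delta^9$.

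\medskip\noindent\emph{Stage 1.} Let $\zeta=(w-(a^3-a^4)\one,\,y)$. By (ii), after a change of time, $\dot\zeta=-S'\zeta+O(\kappa+\delta)|\zeta|$ and $\dot x=O(|\zeta|)$, where $S'$ is the $(w,y)$ block of $S$. For small $\kappa$, the norm $|\zeta|$ decreases at a rate comparable to the speed. The arc has length $O(\kappa\delta)$, and at its end
\[
w=(a^3-a^4)\one+O(a^5),\qquad y=O(a^5),\qquad b/a=t+O(\kappa).
\]
Stages 2 to 6 will have total length $O(\delta^2)$, so $a$ and $b$ change only by factors $1+o(1)$ during them.

\medskip\noindent\emph{The quadratic stages.} In stages 2, 3, 5 and 6, the function $H_i$ is $(|\xi|^2+\tau)^{\pm1}$, where $\xi=w-c(x)$. We will have $|\xi|=O(\delta^2)$ and $dc=O(\delta^{0.9})$. By (ii), after a change of time,
\begin{equation}\label{eq:lin}
\dot\xi=\pm\diag(1,\lambda)\,\xi+O(\delta^{0.9})|\xi|,\qquad \dot y=B\dot w+O(\delta^{0.9})|\xi|,\qquad \dot x=O(|\xi|).
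\end{equation}
Each of these arcs takes a time $O(\log1/\delta)$, and its length is comparable to the change in $|\xi|$. As long as both components of $\xi$ exceed $\delta^{1/4}|\xi|$ in absolute value, the function~\eqref{eq:I} satisfies $\frac{d}{dt}\log I(\xi)=O(\delta^{0.65})$. Thus $I(\xi)$ is conserved up to a factor $1+o(1)$, and the components keep their signs. In stages 2, 3 and 6, this conservation in turn keeps both components above $\delta^{0.1}|\xi|$, because $3(1-1/\lambda)<0.06$. By continuity, it holds throughout these stages.

\medskip\noindent\emph{Stage 2.} We give the computation in a form that also serves for stage~6. Here $c=r\one$ and initially $\xi=-r\gamma(\one+o(1))$, with $r=a^3$ and $\gamma=a$. Along the arc, $r$ changes by a factor $1+o(1)$, and
\[
h_2=w\cdot\xi=|\xi|^2-r\,(p_1|\xi_1|+p_2|\xi_2|).
\]
This is negative until $|\xi|\asymp r$, by which time $\xi_1=o(\xi_2)$. It crosses zero transversally when $\xi_2=-p_2r(1+o(1))$. Since $I(\xi)\approx(r\gamma)^{1-\lambda}$, we then have $-\xi_1\approx r\gamma^{1-1/\lambda}$. The equation $w_1\xi_1+w_2\xi_2=O(\delta^{100})$ now determines $w_2$. At the end of the arc,
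\begin{equation}\label{eq:thales}
w_1\approx r,\qquad -w_2\approx r\gamma^{1-1/\lambda},\qquad I(w)\approx\big(\gamma^{1/\lambda}/r\big)^{\lambda-1}.
\end{equation}
For $r=a^3$ and $\gamma=a$, this reads $I(w)\approx\sigma^{1-\lambda}$, where
\[
\sigma=a^{3-1/\lambda}=o(a^2).
\]

\medskip\noindent\emph{Stage 3.} Now $\xi=w$ and $h_3=p_2|w_2|-p_1w_1$. Since $\lambda>1$, this crosses zero transversally. Conservation of $I$ gives $w_1\approx\sigma$ and $-w_2\approx\sigma$ at the crossing. Both $w$ and $y$ were $o(\sigma)$ at the end of stage~1, so~\eqref{eq:lin} gives $y=Bw+o(\sigma)$. Hence $(w,y)/\sigma$ tends to a vector that depends only on $S$ and satisfies $|y|<|w|/10$.

\medskip\noindent\emph{Stage 4.} Since $y=o(a^2)$, the direction of the arc is that of the $y$-column of $S$, up to $O(\delta)$. Thus $y$ increases more than ten times as fast as $w$ moves, and the arc meets the cone $y=|w|$ transversally. At its end, $(w,y)/\sigma$ again tends to a vector that depends only on $S$, and $y\approx\sigma$.

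\medskip\noindent\emph{Stage 5.} While $y\asymp\sigma$ and $w=O(\sigma)$, we have
\[
\rho\asymp a^{3/\lambda},\qquad d\rho=O(\rho/\sigma)=O(\delta^{4/\lambda-3})=O(\delta^{0.9}).
\]
So~\eqref{eq:lin} holds with the minus sign and $c=(1-b^3)\rho\one=o(\sigma)$. As $|\xi|$ decreases, $w$ is displaced by at most $2+o(1)$ times the initial value of $y$. Since $|B|<1/10$, the variable $y$ changes by less than a third of its value, and the condition $y\asymp\sigma$ persists. At the end of the arc,
\[
w=(1-b^3)\rho\one+O(a^8)=o(\sigma),\qquad y\approx\sigma,\qquad \rho\approx(a^3/\sigma)^3=a^{3/\lambda}.
\]

\medskip\noindent\emph{Stage 6.} This is stage~2 with $r=\rho$ and $\gamma=b^3$; note that $a^8=o(\rho b^3)$. The arc has length $O(\rho)=o(\sigma)$, so the bound on $d\rho$ remains valid. By~\eqref{eq:thales}, it ends at a point where $I(w)$ has the value
\begin{equation}\label{eq:tie}
I_0=(C_S+o(1))\,(b/a)^{3(\lambda-1)/\lambda},
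\end{equation}
with $C_S>0$ depending only on $S$. The powers of $\delta$ have cancelled, whatever the value of $\lambda$.

\medskip\noindent\emph{Stage 7.} By (ii), after a change of time, $\dot w=\diag(1,\lambda)w+O(|x||w|)$ and $\dot x=O(|w|)$. Hence $|w|$ grows exponentially and $|x|=O(\delta+|w|)$. While $I(w)\asymp1$ and $w$ is small, we have $|w_2|\asymp|w|^\lambda$, and therefore
\[
\frac{d}{dt}\log I(w)=O\big((\delta+|w|)\,|w|^{1-\lambda}\big).
\]
Initially $|w|\geq\delta^4$. Integration gives
\begin{equation}\label{eq:last}
\log I(w)=\log I_0+O(|w|^{2-\lambda})+o(1).
\end{equation}
By continuity, this holds until $|w|$ reaches a small constant independent of $t$, $\kappa$ and $\delta$. By (iv), for all small $\eta$ the trajectory meets the level $\{F=F(p)-\eta\}$ during this period.

\medskip\noindent\emph{Conclusion.} Fix such an $\eta$, and let $\nu$ be a weak limit point of the exit distributions. The cone $\cC$ occupies a proportion of the small balls about $p$ that is bounded below. Hence the support of $\nu$ contains a limit of exit points of trajectories whose initial points tend to $p$ within $\cC$. Let $\kappa\to0$ and take a diagonal sequence. By~\eqref{eq:tie}, for each $t\in[1,2]$ we obtain a point $z_t$ in the support of $\nu$ which is a limit of exit points of trajectories with $\delta\to0$ and
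\[
I_0\to I_t:=C_S\,t^{3(\lambda-1)/\lambda}.
\]
These trajectories begin stage~7 at distance $O(\delta)$ from the equilibrium $p$, so the time they spend in it before their exit tends to infinity. Thus~\eqref{eq:last} passes to the limit along the whole backward trajectory of $z_t$, projected as in (iv). By the lower bound on $\beta$ in (ii), $w\to0$ along this backward trajectory, and so $I(w)\to I_t$. The point $z_t$ therefore determines $t$, and the support of $\nu$ is uncountable. \qed

\section{Summary and outlook: max-min graphs}

\subsection{Realizable max-min graphs}

In~\cite{Bel}, a Morse gradient is called \emph{simple} if, at each maximum, the fastest unstable eigenvalue is simple and both principal flow lines end at minima. Its \emph{max-min graph} has the extrema as vertices and joins each maximum to these minima. An \emph{abstract max-min graph} is a finite simple bipartite graph on nonempty sets $V_0$ and $V_1$ in which each vertex of $V_1$ has degree one or two. Belabbas asked which of these occur on a given manifold, and settled the one-dimensional case. In higher dimensions, the only obstruction is the evident one.

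\begin{theorem}\label{th:graph}
Let $M$ be closed and connected, of dimension $n\geq2$. An abstract max-min graph is the max-min graph of a simple Morse gradient on $M$ if and only if it embeds in $M$. In particular, every abstract max-min graph occurs when $n\geq3$.
\end{theorem}

\begin{proof}
Distinct flow lines are disjoint, so the choice of one principal flow line for each edge embeds the graph.

Conversely, take an embedding, which we may assume smooth, and add a parallel copy of the edge at each vertex of $V_1$ of degree one. We may arrange that, in disjoint coordinate unit balls about the vertices, the edges at a point of $V_0$ are rays, and the edges at a point of $V_1$ are the two halves of the first axis. Put $F=|x|^2-2$ on the balls about $V_0$, and $F=2-|x|^2$ on those about $V_1$.

Remove these balls and thin tubes about the edges. What remains is a cobordism from the level $-1$ to the level $1$, which is a product along the sides of the tubes. Each of its components meets a tube. Otherwise that component, together with the adjacent balls, would be all of $M$ and would contain no edge. So each component meets both levels.

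Choose a Morse function on the cobordism, and a gradient-like field that follows the product structure near the sides. By~\cite[Theorem~8.1]{Milnor}, the critical points of index $0$ and $n$ can be cancelled; this changes the field only in the interior. Extend the function over the tubes so that it increases along them. We obtain a Morse function $F$ on $M$, with minima $V_0$ and maxima $V_1$, whose derivative along the open edges does not vanish.

A partition of unity gives a vector field $X$, tangent to the edges, with $dF(X)<0$ off the critical points. We take $X=(2x_1,x_2,\dots,x_n)$ near the maxima, and minus the Euclidean gradient in a Morse chart near the other critical points. Near every point of $M$ there is a metric with $g(X,\cdot)=-dF$. This condition is convex in $g$, so there is such a metric on $M$. Its principal flow lines are the edges.
\end{proof}

\subsection{Summary}

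For a generic metric, a small random initialization selects finitely many flow lines at every maximum of a nonconstant analytic function on a connected manifold, and their number is bounded in terms of the dimension and the order of vanishing. The same holds at admissible saddles. It does not hold at all saddles: a finite jet can force uncountably many exits for an open set of metrics.

We have not classified the critical points that lie between Theorems~\ref{th:finite} and~\ref{th:infinite}. In particular, we do not know whether finite selection can fail for an analytic function and an open set of metrics in dimension less than six. The polynomial of Theorem~\ref{th:infinite} has very high degree and is built for its purpose, and we do not know whether the same phenomenon occurs for the losses used in learning.

\begin{thebibliography}{99}

\bibitem{BBMS} P.~B\'egout, J.~Bolte, T.~Mariotti and F.~Silva, \emph{Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent}, arXiv:2604.11213 (2026).

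\bibitem{Bel} M.-A.~Belabbas, \emph{On gradient flows initialized near maxima}, arXiv:2110.03035 (2021).

\bibitem{Carr} J.~Carr, \emph{Applications of centre manifold theory}, Springer, 1981.

\bibitem{CLL} S.-N.~Chow, X.-B.~Lin and K.~Lu, \emph{Smooth invariant foliations in infinite dimensional spaces}, J. Differential Equations \textbf{94} (1991), 266--291.

\bibitem{Ding} Y.~Ding, \emph{Non-oscillation of real analytic gradient trajectories}, arXiv:2612.21513 (2026).

\bibitem{Grant} C.~P.~Grant, \emph{Spinodal decomposition for the Cahn--Hilliard equation}, Comm. Partial Differential Equations \textbf{18} (1993), 453--490.

\bibitem{Jacot} A.~Jacot, F.~Ged, B.~\c{S}im\c{s}ek, C.~Hongler and F.~Gabriel, \emph{Saddle-to-saddle dynamics in deep linear networks: small initialization training, symmetry, and sparsity}, arXiv:2106.15933 (2021).

\bibitem{KH} A.~Kumar and J.~Haupt, \emph{Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin}, preprint (2025).

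\bibitem{KMP} K.~Kurdyka, T.~Mostowski and A.~Parusi\'nski, \emph{Proof of the gradient conjecture of R.~Thom}, Ann. of Math. \textbf{152} (2000), 763--792.

\bibitem{LLL} Z.~Li, Y.~Luo and K.~Lyu, \emph{Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning}, International Conference on Learning Representations, 2021.

\bibitem{Loj} S.~\L ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984, 115--117.

\bibitem{Milnor} J.~Milnor, \emph{Lectures on the $h$-cobordism theorem}, Princeton University Press, 1965.

\bibitem{Shub} M.~Shub, \emph{Global stability of dynamical systems}, Springer, 1987.

\bibitem{Viro} O.~Viro, \emph{Patchworking real algebraic varieties}, arXiv:math/0611382 (2006).

\end{thebibliography}
\end{document}
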